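# Q-Learning with Multi-Scale Upper Confidence Bounds and the Price of Unknown Shifts in Discounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning along one trajectory of a discounted Markov Decision Process (MDP) whose dynamics shift at unknown times. In bandits and episodic MDPs, the optimal regret $\sqrt{LT}$ for $L$ shifts in $T$ rounds can be attained without knowing $L$. We prove that this is impossible in discounted MDPs, even when all shifts are fixed in advance, and we determine what is possible instead.

Fix the discount factor and a number of actions of at least three, and take $S\ge\log_2T$ states. Any learner with regret at most $R$ in stationary MDPs has regret $\Omega(\min\{T,SLT/R\})$ under $L$ shifts. In particular, a learner with $\sqrt T$ stationary regret has linear regret under about $\sqrt T$ shifts. A deterministic, model-free Q-learning algorithm matches this trade-off up to logarithmic factors, for all $L$ at once.

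Consequently, not knowing the number of shifts costs a factor $\tilde\Theta((T/S)^{1/6})$, and not knowing their total size costs a factor $\tilde\Theta((T/S)^{1/8})$. A polynomial cost remains with four states, two actions and constant diameter.

## 1 Introduction

In non-stationary Reinforcement Learning (RL), the environment may change while the agent is learning it. Q-learning with an Upper Confidence Bound (QUCB) explores a fixed MDP efficiently and stores no transition model (Jin et al., 2018; Wang et al., 2020). Its confidence bounds only shrink, however, so it may never return to an action that a shift has made good.

Bui et al. (2025) ask for a version of QUCB that survives shifts, stays model-free, and needs no budget on the amount of change. They enlarge the bonus when an observed transition has low estimated likelihood. For discounted MDPs with one shift, they state a regret bound logarithmic in $T$.

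| Setting | Regret, $L$ known | Cost of not knowing $L$ |
|---|---|---|
| Bandits, oblivious shifts (Auer et al., 2019; Zhang, 2026) | $\sqrt{LT}$ | none |
| Episodic MDPs (Wei and Luo, 2021) | $\sqrt{LT}$ | none |
| Average reward, known diameter (Wei and Luo, 2021) | $\sqrt{LT}$ | none |
| Bandits, adaptive adversary (Marinov and Zimmert, 2021) | $\sqrt{LT}$ | polynomial |
| **Discounted MDPs, oblivious shifts (this paper)** | $\sqrt{LT}$ | $T^{1/6}$, **tight** |

*Table 1: Dependence on $L$ and $T$, up to logarithmic factors.*

Their question raises a more basic one: how well can any learner do in a discounted MDP without a budget? Table 1 gives reason to expect that a budget is unnecessary. In the earlier results listed there, ignorance of $L$ is costly only when the adversary chooses the shifts after watching the learner.

We show that this expectation is false. The state of an MDP records what the learner has done, so fixed dynamics can react to the learner as an adaptive adversary would. They can prevent the learner from repeating an experiment until its answer has changed. A shifting environment then looks stationary, however many shifts it contains.

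The contributions are the following.

- **A lower bound for all learners.** Stationary regret $R$ forces regret $\Omega(\min\{T,SLT/R\})$ under $L$ oblivious shifts (Theorem 4.3). Only transitions change, and all nonzero sub-optimality gaps are at least $1/9$.
- **A matching algorithm.** Multi-scale QUCB (MQUCB) attains this trade-off with $O(SA\log^2T)$ memory, where $A$ is the number of actions (Theorem 4.1). Its guarantee holds on every time interval and depends only on changes in the optimal Q-function. To our knowledge, it gives the first $\sqrt{LT}$ bound for discounted regret, even when $L$ is known.
- **The cost of having no budget.** We determine this cost up to logarithmic factors, both for the number of shifts and for their total variation (Corollary 4.4). We also show that a small diameter does not remove the cost of an unknown number of shifts (Theorem 4.6).

## 2 Preliminary

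### 2.1 Infinite-horizon discounted MDP with many shifts

There are $S$ states, $A$ actions, $T\ge2$ steps, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$.

The MDP at step $t$ is $M_t=(\mathbb P_t,r_t)$, with deterministic rewards in $[0,1]$. The learner sees $s_t$, chooses $a_t$, receives $r_t(s_t,a_t)$, and moves to $s_{t+1}\sim\mathbb P_t(\cdot\mid s_t,a_t)$. There are no resets.

A learner may randomize and may know $S,A,\gamma,T$, but it observes only its own trajectory. The sequence $(M_t)$ is *oblivious*: it is fixed, together with $s_1$, before the interaction.

Let $Q_t^*$ and $V_t^*$ be the optimal discounted value functions of $M_t$. We measure change by

$$L=\#\{t<T:M_{t+1}\ne M_t\},\qquad \Delta=\sum_{t<T}\|Q^*_{t+1}-Q^*_t\|_\infty,\qquad \omega(I)=\max_{t,t'\in I}\|Q_t^*-Q^*_{t'}\|_\infty,$$

where $I\subseteq[T]$ is an interval. Clearly $\Delta\le HL$. By contraction, $\Delta$ is also at most $H^2$ times the usual variation budget $\sum_t\max_{s,a}(|r_{t+1}-r_t|+\|\mathbb P_{t+1}-\mathbb P_t\|_1)$.

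### 2.2 Regret

We define

$$\mathrm{gap}_t=V_t^*(s_t)-Q_t^*(s_t,a_t),\qquad \mathrm{Regret}(I)=\sum_{t\in I}\mathrm{gap}_t,$$

and write $\mathrm{Regret}(T)$ when $I=[T]$.

Bui et al. use $\sum_t(V_t^*-V_t^{\pi_t})(s_t)$, where $V_t^{\pi_t}$ is the value in $M_t$ of continuing the learner from step $t$. Lemma A.3 shows that the two notions agree in expectation, up to the normalization $1-\gamma$ and an additive $(L+1)H$. Their regret is also at least ours. Hence, for fixed $\gamma$, our expected-regret results in terms of $L$ hold for their definition too.

## 3 Multi-Scale Q-Learning UCB

Let $m=\lceil\log_2T\rceil$. For $0\le i\le m$, the *level-$i$ blocks* are the intervals $\{k2^i+1,\dots,(k+1)2^i\}$ with $k\ge0$. Given $\lambda>0$ and $\delta\in(0,1)$, set

$$h=\lceil H\rceil,\quad \iota=\log\frac{2(m+1)^2SAT^2}{\delta},\quad \alpha_n=\frac{h+1}{h+n},\quad b_n=2H\sqrt{\frac{h\iota}{n}},\quad p_j=\frac{H\lambda}{2^j}.$$

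MQUCB keeps one table $Q_j$ per level and clears it when a level-$j$ block begins. It acts greedily with respect to

$$\max_j\,\{Q_j(s,a)-p_j\}.$$

A recently cleared table can thus recommend an action that older tables have rejected. The penalty $p_j$ limits how often this happens.

To handle actions that have become worse, $Q_j$ is the running minimum of Q-learning estimates $U_{j,i}$, $i\le j$, which forget their data at different rates.

**Algorithm 1: MQUCB.** For $t=1,\dots,T$:

1. For every level $i$ whose block begins at $t$, set $Q_i\equiv H$, and set $U_{j,i}\equiv H$ and $N_{j,i}\equiv0$ for all $j\ge i$.
2. Choose $(j_t,a_t)\in\arg\max_{j,a}\{Q_j(s_t,a)-p_j\}$. Write $j=j_t$ and $x=(s_t,a_t)$.
3. Play $a_t$, observe $s_{t+1}$, and put $y_t=r_t(x)+\gamma\max_aQ_j(s_{t+1},a)$.
4. For each $i\le j$, increase $N_{j,i}(x)$ by one, call its value $n$, and set
$$U_{j,i}(x)\leftarrow(1-\alpha_n)U_{j,i}(x)+\alpha_n(y_t+b_n).$$
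5. Set $Q_j(x)\leftarrow\min\{Q_j(x),\ \min_{i\le j}U_{j,i}(x)\}$.

**Remark 3.1 (Time and space).** The algorithm stores $O(SA\log^2T)$ numbers. If entries are cleared lazily using time stamps, a step takes $O(A\log T)$ operations. It needs no transition model, density estimate or change test.

## 4 Theoretical analysis

We begin with the guarantee for Algorithm 1. Put $C=225H^2hSA\iota=\tilde O(H^3SA)$.

**Theorem 4.1.** *For every $\lambda>0$, with probability at least $1-\delta$, MQUCB satisfies the following.*

*(a) For every interval $I\subseteq[T]$,*
$$\mathrm{Regret}(I)\le(m+1)\Big(\frac{C|I|}{\lambda}+4\lambda\Big)+6|I|\,\omega(I).$$

*(b) Over the whole run,*
$$\mathrm{Regret}(T)=\tilde O\Big(\frac{CT}{\lambda}+\lambda+\min\big\{\lambda L,\ \sqrt{\lambda\Delta T}\big\}\Big).$$

*(c) If every nonzero gap of $M_1$ is at least $g\in(0,H]$, then*
$$\mathrm{Regret}(T)=\tilde O\Big(\frac{CH}{g}+\frac{CT}{\lambda}+\lambda L\Big).$$

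**Remark 4.2.** Nothing is assumed about diameter, mixing, or the size and spacing of the shifts. In part (a), the MDPs before $I$ are arbitrary, and the transitions within $I$ may change at every step. For known $L$, the choice $\lambda=\sqrt{CT/(L+1)}$ gives regret $\tilde O(\sqrt{H^3SA(L+1)T})$. By comparison, periodically restarting a $\sqrt T$-regret learner gives order $L^{1/3}T^{2/3}$.

For a fixed $\lambda$, the bound grows linearly in $L$. Our main result says that every learner has this defect.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following holds. Let $S\ge6$, $A\ge3$ and $0<R\le T/500$. There is an MDP $M_0$ with this property: if a learner has $\mathbb E\,\mathrm{Regret}(T)\le R$ in $M_0$, then for every $L\ge1$ there is an oblivious sequence with at most $L$ shifts on which*

$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ c\,\min\Big\{T,\ \ T^{-3/S}\cdot\frac{HSLT}{R}\Big\}.$$

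*All MDPs involved have the same rewards, and all their nonzero gaps are at least $1/9$.*

The factor $T^{-3/S}$ is at least $1/8$ once $S\ge\log_2T$.

In the construction, the learner can wait at a station or gamble and move to the next one. After the last station comes a long delay. Gambling is a mistake in $M_0$, so a good learner mostly waits. Each shift redraws which gamble wins at each station, and this makes waiting a mistake. The delay prevents two gambles at one station between consecutive shifts. Every outcome therefore looks like the fair coin used in $M_0$.

To state the consequences, fix $\gamma$ and $A$. When $\lambda$ is tuned to $L$ or to $\Delta$, Theorem 4.1 attains, up to logarithms,

$$B_{\rm shift}=\sqrt{S(L+1)T}\qquad\text{or}\qquad B_{\rm drift}=\sqrt{ST}+(S\Delta)^{1/3}T^{2/3}.$$

Let $\rho_{\rm shift}$ be the infimum of all $\rho$ for which a single learner has expected regret at most $\rho B_{\rm shift}$ on every sequence. Define $\rho_{\rm drift}$ in the same way.

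**Corollary 4.4.** *Fix $\gamma$ and $A\ge3$, and let $\max\{6,\log_2T\}\le S\le T$. The following hold for expected regret.*

*(a) Let $\sqrt{ST}\le R\le T/500$. One learner has regret $\tilde O(\min\{T,R+SLT/R\})$ for all $L\ge0$. Every learner with regret at most $R$ in all stationary MDPs has worst-case regret $\Omega(\min\{T,SLT/R\})$ for every $L\ge1$. For MDPs with nonzero gaps at least $1/9$, both statements hold for all $S\le R\le T/500$.*

*(b) For known $L\ge1$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{SLT}\})$.*

*(c) The costs of an unknown budget are*
$$\rho_{\rm shift}=\tilde\Theta\big((T/S)^{1/6}\big),\qquad \rho_{\rm drift}=\tilde\Theta\big((T/S)^{1/8}\big).$$

**Remark 4.5 (Logarithmic regret).** Take $L=1$, $S=\lceil\log_2T\rceil$ and $R=\sqrt T$ in Theorem 4.3. Every learner has regret $\Omega(\sqrt T)$ on some instance with constant gaps and at most one shift. So the logarithmic discounted bound of Bui et al. cannot hold for a learner that sees only its trajectory, unless the density-estimation error in that bound grows polynomially in $T$. Theorem 4.1(c) is the attainable replacement.

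The MDPs in Theorem 4.3 can have a large diameter. The next result shows that a polynomial cost remains when the diameter is constant.

**Theorem 4.6.** *Fix $\gamma$. There is $c_\gamma>0$ such that, for all large $T$, there are two MDPs $M^-$ and $M^+$ with four states, two actions, the same rewards and diameter at most $14$, and with the following property. For every learner, some sequence in $\{M^-,M^+\}^T$, with $L$ shifts say, gives*

$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ c_\gamma\,\frac{T^{1/22}}{\log T}\,\sqrt{(L+1)T}.$$

Thus no learner that is not told $L$ can guarantee $\tilde O(\sqrt{(L+1)T})$, whatever dependence on $S$, $A$, $H$ and the diameter is allowed. On the same MDPs, such a guarantee does hold for average-reward regret (Wei and Luo, 2021). The difference is that discounted regret judges the learner at the states it actually occupies, so an opportunity left unused is charged at every step.

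All proofs are in Appendix A.

## 5 Related work

**Non-stationary RL.** Windowing and restarting are analyzed by Gajane et al. (2018), Cheung et al. (2020) and Mao et al. (2021). Optimal regret without a budget was obtained by Auer et al. (2019) for stochastic bandits and by Zhang (2026) for oblivious adversarial bandits. Wei and Luo (2021) obtain it for episodic MDPs and for average-reward MDPs with a known diameter bound. Gerogiannis et al. (2026) give a detection-based method for episodic MDPs. Stationary discounted regret is studied by Liu and Su (2020), He et al. (2021), Yang et al. (2021) and Zamir et al. (2026).

**Limits of adaptation.** Garivier and Moulines (2011) show for bandits that small stationary regret forces large regret after a change. The closest result to ours is by Marinov and Zimmert (2021). They prove a trade-off of the same form for bandits, against an adversary that times its shifts by watching the learner. We borrow their pattern of a safe action and a repeatedly redrawn good action. Their trade-off is false for bandits with oblivious shifts, and our contribution is that it holds in MDPs with oblivious shifts.

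The delay in our construction resembles blocking bandits (Basu et al., 2019). Theorem 4.6 uses the second-moment argument for sparse mixtures (Ingster, 1997). It also exploits a difficulty that Jiang et al. (2024) identified in games: testing for a small change can cost constant regret per sample.

**Combining confidence bounds.** The learning rate and error recursion come from Jin et al. (2018), and the running minimum from Wang et al. (2020). Dyadic blocks are standard in adaptive online learning (Daniely et al., 2015). Minima of confidence bounds over windows appear in rotting bandits (Seznec et al., 2020). Cutkosky et al. (2020) choose among learners by penalized upper bounds.

## 6 Conclusion and Discussion

In discounted RL, a learner must decide in advance how much change to tolerate. With stationary regret $R$ it can tolerate about $R/S$ shifts and no more, and a simple form of Q-learning reaches this limit.

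The results are theoretical and tabular, and three quantitative questions remain. The upper and lower trade-offs differ by a factor $AH^2$, apart from logarithms. For variation, we determine the worst-case ratio but not the best regret at every intermediate $\Delta$. For constant diameter, we place the exponent of the cost only between $1/22$ and $1/6$.

## References

- Auer, Gajane, Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT.
- Basu, Sen, Sanghavi, Shakkottai (2019). Blocking bandits. NeurIPS.
- Bui, Parker, Ghobadi, Liu (2025). Q-learning with shift-aware upper confidence bound in non-stationary reinforcement learning. arXiv:2510.03181.
- Cheung, Simchi-Levi, Zhu (2020). Reinforcement learning for non-stationary Markov decision processes: the blessing of (more) optimism. ICML.
- Cutkosky, Das, Purohit (2020). Upper confidence bounds for combining stochastic bandits. arXiv preprint.
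- Daniely, Gonen, Shalev-Shwartz (2015). Strongly adaptive online learning. ICML.
- Gajane, Ortner, Auer (2018). A sliding-window algorithm for Markov decision processes with arbitrarily changing rewards and transitions. arXiv preprint.
- Garivier, Moulines (2011). On upper-confidence bound policies for switching bandit problems. ALT.
- Gerogiannis, Huang, Veeravalli (2026). DARLING: detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684.
- He, Zhou, Gu (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. NeurIPS.
- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. Mathematical Methods of Statistics.
- Jiang, Cui, Xiong, Fazel, Du (2024). A black-box approach for non-stationary multi-agent reinforcement learning. ICLR.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? NeurIPS.
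- Liu, Su (2020). Regret bounds for discounted MDPs. arXiv preprint.
- Mao, Zhang, Zhu, Simchi-Levi, Başar (2021). Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. ICML.
- Marinov, Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. NeurIPS.
- Seznec, Ménard, Lazaric, Valko (2020). A single algorithm for both restless and rested rotting bandits. AISTATS.
- Wang, Dong, Chen, Wang (2020). Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. ICLR.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT.
- Yang, Yang, Du (2021). Q-learning with logarithmic regret. AISTATS.
- Zamir, Zurek, Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

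## Appendix A: Proofs

### A.1 Notations

Write $x_t=(s_t,a_t)$. Let $Q_j^t$ be the table $Q_j$ at line 2 of step $t$, and let $V_j^t(s)=\max_aQ_j^t(s,a)$. At line 2 we always have $0\le Q_j\le\min\{H,U_{j,i}\}$ for all $i\le j$.

Let $d_t\ge0$ be the amount by which line 5 lowers $Q_{j_t}(x_t)$. Put

$$\alpha_n^k=\alpha_k\prod_{l=k+1}^n(1-\alpha_l),\qquad \beta_0=2H,\qquad \beta_n=3b_n\quad(n\ge1).$$

Let $J\subseteq[T]$ be an initial segment of a level-$\kappa$ block. A *group of level $j$* is a nonempty set

$$\Gamma=\{t\in J\cap B:\ j_t=j\},$$

where $B$ is a block of level $\min\{j,\kappa\}$. The groups partition $J$. A group of level $j$ lies within one level-$j$ block, where each entry of $Q_j$ only decreases. Therefore

$$\sum_{t\in\Gamma}d_t\le H\min\{|\Gamma|,SA\}.\tag{1}$$

### A.2 Useful Lemmas

**Lemma A.1** (Jin et al., 2018, Lemma 4.1). *For $n,k\ge1$,*

$$\sum_{l\le n}\alpha_n^l=1,\qquad \frac1{\sqrt n}\le\sum_{l\le n}\frac{\alpha_n^l}{\sqrt l}\le\frac2{\sqrt n},\qquad \sum_{l\le n}(\alpha_n^l)^2\le\frac{2h}n,\qquad \sum_{l\ge k}\alpha_l^k=1+\frac1h.$$

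**Lemma A.2** (One-step inequality). *With probability at least $1-\delta$, the following holds for every $\kappa\le m$ and every initial segment $J\subseteq[T]$ of a level-$\kappa$ block. Put $\omega=\omega(J)$ and $z=\min\{p_\kappa+2H\omega,\ p_m+H\}$. There are functions $\varphi_t$, $t\in J$, from states to $[0,2H]$ with two properties.*

*(i) If $t,t+1\in J$, then $\varphi_t\le\varphi_{t+1}+d_t$.*

*(ii) Let $t$ belong to a group of level $j$. Let $t_1<\dots<t_n$, with $n\ge0$, be the earlier steps of that group that used the pair $x_t$. Then*

$$\mathrm{gap}_t+\varphi_t(s_t)\le\gamma\sum_{k=1}^n\alpha_n^k\,\varphi_{t_k}(s_{t_k+1})+\beta_n+\frac{z-p_j}{H}+4\omega.\tag{2}$$

The proof is in Appendix A.7.

**Lemma A.3** (The two regrets). *For every learner and every oblivious sequence,*

$$\Big|\mathbb E\,\mathrm{Regret}(T)-(1-\gamma)\,\mathbb E\sum_{t=1}^T(V_t^*-V_t^{\pi_t})(s_t)\Big|\le(L+1)H.$$

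*Moreover, $\mathbb E\,\mathrm{gap}_t\le\mathbb E(V_t^*-V_t^{\pi_t})(s_t)$ for every $t$.*

The proof is in Appendix A.8.

### A.3 Proof of Theorem 4.1

We work on the event of Lemma A.2.

**Part (a).** First let $J$ be a full level-$\kappa$ block, so that $z/H\le\lambda/|J|+2\omega$. Sum (2) over $t\in J$.

By Lemma A.1, each nonnegative term $\varphi_t(s_{t+1})$ receives total weight at most $\gamma(1+1/h)\le1$. By property (i),

$$\sum_{t\in J}\varphi_t(s_{t+1})\le\sum_{t\in J}\varphi_t(s_t)+\sum_{t\in J}d_t+2H.$$

The terms $\varphi_t(s_t)$ therefore cancel. Within a group $\Gamma$, inequality (1) and Cauchy–Schwarz over the pairs $x$ bound the sum of the terms $\beta_n+d_t$ by

$$3H\min\{|\Gamma|,SA\}+12H\sqrt{h\iota SA|\Gamma|}\le\sqrt{C|\Gamma|}.$$

Writing $j(\Gamma)$ for the level of $\Gamma$, we obtain

$$\mathrm{Regret}(J)\le\sum_\Gamma\Big(\sqrt{C|\Gamma|}-\frac{\lambda|\Gamma|}{2^{j(\Gamma)}}\Big)+\lambda+6\omega|J|+2H.$$

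We bound the right side level by level.

- A level $j\le\kappa$ has at most $|J|/2^j$ groups, and each contributes at most $C2^j/(4\lambda)$.
- A level $j>\kappa$ has at most one group, which contributes at most $\frac{C|J|}{2\lambda}+\frac{\lambda|\Gamma|}{2|J|}$. The sizes of these groups sum to at most $|J|$.
- The last term satisfies $2H\le\sqrt C\le\frac C{2\lambda}+\frac\lambda2$.

Hence

$$\mathrm{Regret}(J)\le(m+1)\frac{C|J|}{\lambda}+2\lambda+6|J|\,\omega(J).$$

Every interval is a disjoint union of at most $2(m+1)$ blocks. Summing over them proves (a).

**Part (b).** Applying (a) to the $L+1$ stationary intervals gives the bound in $L$.

For the bound in $\Delta$, fix $w>0$. Start a new interval whenever the variation accumulated since the start of the current one would exceed $w$. This produces at most $1+\Delta/w$ intervals, each with $\omega(I)\le w$. By (a),

$$\mathrm{Regret}(T)\le(m+1)\Big(\frac{CT}\lambda+4\lambda+\frac{4\lambda\Delta}{w}\Big)+6Tw.$$

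Minimizing over $w$ completes the proof of (b).

**Part (c).** By (a), the $L$ stationary intervals after the first contribute $\tilde O(CT/\lambda+\lambda L)$.

Let $J$ be the first stationary interval. Apply Lemma A.2 with $\kappa=m$, so that $\omega=0$ and $z=p_m$. Put

$$\psi_t=(\varphi_t-g/2)_+,\qquad \theta_j=(p_j-p_m+g/2)/H.$$

Each $\mathrm{gap}_t$ is either zero or at least $g$. Thus (2) gives

$$\tfrac12\mathrm{gap}_t+\psi_t(s_t)\le\big(\mathrm{gap}_t+\varphi_t(s_t)-g/2\big)_+\le\gamma\sum_{k=1}^n\alpha_n^k\psi_{t_k}(s_{t_k+1})+(\beta_n-\theta_j)_+.$$

The functions $\psi_t$ also satisfy property (i), so they cancel as in part (a).

Level $j$ can be chosen only if $p_j-p_m\le H$, in which case $\theta_j\le3/2$. Using (1) and $(\beta-\theta)_+\le\beta^2/(4\theta)$, a group of level $j$ contributes $O(C\log T/\theta_j)$.

Level $m$ has at most one group, and $\theta_m=g/(2H)$. A level $j<m$ has at most $2T/2^j$ groups, and $\theta_j\ge\lambda/2^{j+1}$. Hence $\mathrm{Regret}(J)=\tilde O(CH/g+CT/\lambda)$. ∎

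### A.4 Proof of Theorem 4.3

**The MDPs.** Put

$$n=\lfloor S/6\rfloor\ge\frac S{12},\qquad k=\lfloor S/2\rfloor\ge\frac S3,\qquad \mu=\frac{HnT}{72R},\qquad \ell=\Big\lceil\frac{\mu}{e(8T)^{1/k}}\Big\rceil.$$

Since $H\ge2$ and $R\le T/500$, we have $\mu\ge k$.

There are stations $u_1,\dots,u_n$, outcome states $u_i^+$ and $u_i^-$ for each $i$, and delay states $w_1,\dots,w_k$. Any remaining states are absorbing and unreachable. The initial state is $u_1$. The reward is $1$ in each $u_i^+$, $0$ in each $u_i^-$, and $2/3$ elsewhere.

For $\sigma=0$ or $\sigma\in\{\pm1\}^n$, the MDP $M_\sigma$ has the following transitions.

- At $u_i$, each of two actions $a\in\{\pm1\}$ is a *gamble*. It leads to $u_i^+$ with probability $(1+a\sigma_i)/2$ and to $u_i^-$ otherwise. Every other action is a *wait* and stays at $u_i$.
- From $u_i^\pm$, every action stays with probability $\gamma$. Otherwise it moves to $u_{i+1}$, or to $w_1$ if $i=n$.
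- From $w_i$, every action moves to $w_{i+1}$ with probability $k/\mu$ and otherwise stays. Here $w_{k+1}=u_1$.

**Gaps.** Subtract $2/3$ from all rewards, which leaves the gaps unchanged. The expected discounted length of a stay in an outcome state is $D=1/(1-\gamma^2)$, and $\gamma D\ge H/3$.

In $M_0$, the Bellman optimality equation is solved by the value $0$ at stations and delay states, $D/3$ at $u_i^+$, and $-2D/3$ at $u_i^-$. So a gamble has gap $\gamma D/6\ge H/18\ge1/9$.

Now let $\sigma\in\{\pm1\}^n$. Gambling correctly once and then always waiting shows that $V^*(u_i)\ge\gamma D/3\ge H/9$. So a wait has gap $(1-\gamma)V^*(u_i)\ge1/9$. The wrong gamble has gap $\gamma D\ge2/3$. All other gaps in these MDPs are zero.

**A good learner mostly waits in $M_0$.** Its expected number of gambles is at most $18R/H$. Each gamble takes one step and is followed by a stay of mean $H$ in an outcome state. Every $n$-th gamble is also followed by a delay of mean $\mu$. The expected number of steps that are not waits is therefore at most

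$$\frac{18R}{H}\Big(1+H+\frac\mu n\Big)\le27R+\frac T4\le\frac T2.$$

Let $\tau=\min\{T,L\ell\}$. At most $2T/\tau$ subintervals of length $\tau$ suffice to cover $[T]$. One of them, call it $I$, contains at least $\tau/4$ waits in expectation under $M_0$.

**The shifts.** Split $I$ into at most $L$ consecutive windows of length at most $\ell$. Use $M_0$ before $I$. In each window use $M_\sigma$, where $\sigma$ is drawn uniformly from $\{\pm1\}^n$, independently for each window and before the interaction. After $I$, keep the last MDP. Every resulting sequence is oblivious and has at most $L$ shifts.

**The learner cannot see the shifts.** Reveal the sign $\sigma_i$ of a window only when the learner first gambles at $u_i$ in that window. Given the past, the outcome of this gamble is a fair coin, as in $M_0$. All other transitions and all rewards are the same as in $M_0$.

We can therefore couple this run with the run in $M_0$. The two agree through the end of $I$, unless the $M_0$ run gambles twice at one station within one window.

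Between two such gambles, the learner must cross all $k$ delay states in at most $\ell-1$ steps. A union bound over the time of entry into $w_1$ shows that this has probability at most

$$T\binom{\ell-1}{k}\Big(\frac k\mu\Big)^k\le T\Big(\frac{e(\ell-1)}{\mu}\Big)^k\le\frac18.$$

Under the random sequence, the expected number of waits in $I$ is thus at least $\tau/4-\tau/8=\tau/8$. Each has gap at least $1/9$. Hence some fixed choice of signs gives expected regret at least $\tau/72$.

Finally, $(8T)^{1/k}\le2T^{3/S}$ and $\mu\ge HST/(864R)$. So $\ell=\Omega(T^{-3/S}HST/R)$, which proves the theorem. ∎

### A.5 Proof of Corollary 4.4

For fixed $\gamma$ and $A$, we have $C=\tilde O(S)$, and the regret is always $O(T)$. Run MQUCB with $\delta=1/T$ and $\lambda=ST/R$. If $R\ge\sqrt{ST}$, Theorem 4.1(b) gives

$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\Big(R+\min\Big\{T,\ \frac{SLT}{R},\ T\sqrt{\frac{S\Delta}{R}}\Big\}\Big).\tag{3}$$

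Taking $R=B_{\rm shift}$ or $R=B_{\rm drift}$ gives the two tuned bounds.

**(a)** Combine (3) with Theorem 4.3. For constant gaps and $R<\sqrt{ST}$, use Theorem 4.1(c) in place of (3).

**(b)** The upper bound is (3) with $R=\sqrt{SLT}$, together with the trivial bound $O(T)$. For the lower bound, apply Theorem 4.3 with $R=\min\{T,\sqrt{SLT}\}/500$. Either the regret in $M_0$ exceeds $R$, or the theorem gives a sequence with regret $\Omega(R)$.

**(c)** The minimum in (3) is at most both $T(SL/R)^{1/2}$ and $T(S\Delta/R)^{1/3}$. So for $\sqrt{ST}\le R\le T$,

$$\rho_{\rm shift}=\tilde O\Big(\frac R{\sqrt{ST}}+\Big(\frac TR\Big)^{1/2}\Big),\qquad \rho_{\rm drift}=\tilde O\Big(\frac R{\sqrt{ST}}+\Big(\frac TR\Big)^{1/3}\Big).$$

Conversely, apply Theorem 4.3 with $R/500$ in place of $R$ and with $L=\lceil R/S\rceil$. One possibility is that the stationary regret exceeds $R/500$. Otherwise the regret is $\Omega(T)$ on a sequence whose number of shifts and variation are both $O(R/S)$. On that sequence, $B_{\rm shift}=O(\sqrt{RT})$ and $B_{\rm drift}=O(R^{1/3}T^{2/3})$.

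Thus each $\rho$ is at least a constant times the smaller of the two terms in its upper bound. The two terms are equal at $R=S^{1/3}T^{2/3}$ for shifts and at $R=S^{3/8}T^{5/8}$ for drift. Their values there are $(T/S)^{1/6}$ and $(T/S)^{1/8}$. ∎

### A.6 Proof of Theorem 4.6

**The MDPs.** Set

$$R=T^{6/11},\quad N=\lceil T^{4/11}\rceil,\quad \varepsilon=\frac1{40\sqrt{N\log T}},\quad q=\frac{96R}{\varepsilon T},\quad \ell=\Big\lfloor\frac N{12q}\Big\rfloor,\quad \eta=\frac{T^{-2/11}}{320}.$$

For large $T$, we have $q\le1$ and $\ell=\Theta(T^{7/11}/\sqrt{\log T})$. Split $[T]$ into $K=\lceil T/\ell\rceil=\Theta(T^{4/11}\sqrt{\log T})$ windows of length at most $\ell$.

The states are $u,u^+,u^-,w$, and the initial state is $u$.

- At $u$, the reward is $1/2$. A *wait* stays at $u$. A *gamble* leads to $u^+$ with probability $\frac12\pm\varepsilon$ in $M^\pm$, and to $u^-$ otherwise.
- The states $u^+$ and $u^-$ have rewards $1$ and $0$, and both lead to $w$.
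- At $w$, a *rest* has reward $1/2$ and returns to $u$ with probability $q$, staying at $w$ otherwise. A *hurry* has reward $0$ and returns to $u$ surely.

From any state, $u$ can be reached in at most two steps. From $u$, any target can be reached by three-step attempts that each succeed with probability at least $1/4$. So the diameter is at most $14$.

Subtract $1/2$ from all rewards. In $M^-$ we have $V^*(u)=V^*(w)=0$, so a gamble has gap $\gamma\varepsilon$ and a hurry has gap $1/2$. In $M^+$ we have $V^*(u)\ge\gamma\varepsilon$, so a wait has gap at least $\gamma\varepsilon/H$.

If the expected regret in $M^-$ exceeds $R$, the claim holds with $L=0$. Assume from now on that it does not.

**A typical run in $M^-$.** Draw in advance the outcomes $X_v\in\{0,1\}^N$ of the first $N$ gambles in each window $v$. Let $\nu_\pm$ be the law of $X_v$ under $M^\pm$, and put $\Lambda_v=\nu_+(X_v)/\nu_-(X_v)$.

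Let $Y$ contain all other randomness, including the learner's seed, with the outcomes of any further gambles drawn as in $M^-$. The pair $(X,Y)$ determines a *reference run*. When $X\sim\nu_-^{\otimes K}$, this is the run in $M^-$.

Call a window *heavy* if the reference run gambles more than $N$ times in it. Let $\mathcal G$ be the event that

1. the reference run has at least $T/2$ waits;
2. at most $1/(8\eta)=40T^{2/11}$ windows are heavy;
3. $\Lambda_v\in[1/2,2]$ for every $v$.

We bound the probability of $\mathcal G$ when $X\sim\nu_-^{\otimes K}$. The expected number of gambles is at most $2R/\varepsilon$, and each accounts for at most $2+1/q\le3/q$ non-wait steps in expectation. This totals at most $T/16$, so condition 1 fails with probability at most $1/8$.

A heavy window contains at least $N/2$ hurries or at least $N/2$ returns by resting. The expected total number of hurries is at most $2R$. The number of returns by resting in a window is dominated by a binomial variable of mean at most $N/12$. The expected number of heavy windows is therefore at most

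$$\frac{4R}N+K2^{-N/2}\le5T^{2/11}.$$

So condition 2 fails with probability at most $1/8$.

For condition 3, let $|X_v|$ be the number of ones in $X_v$. Then $\log\Lambda_v=(2|X_v|-N)\log\frac{1+2\varepsilon}{1-2\varepsilon}$. By Hoeffding's inequality, except with probability $2T^{-2}$ per window,

$$|\log\Lambda_v|\le5\varepsilon\big(2N\varepsilon+2\sqrt{N\log T}\big)\le\log2.$$

Altogether, $\mathcal G$ has probability at least $3/4-o(1)$.

**The shifts.** Mark each window independently with probability $\eta$. Use $M^+$ in marked windows and $M^-$ in the others. Accordingly, draw $X_v$ from $\nu_+$ if $v$ is marked and from $\nu_-$ otherwise, and keep $Y$ as before.

Generate the actual run from $(X,Y)$, except that gambles after the $N$-th in a marked window use fresh outcomes from $M^+$. If no heavy window is marked, the actual run equals the reference run.

The $X_v$ are now independent with law $(1-\eta)\nu_-+\eta\nu_+$. The Kullback–Leibler divergence of their joint law from $\nu_-^{\otimes K}$ is at most

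$$K\eta^2\chi^2(\nu_+\|\nu_-)=K\eta^2\Big[\Big(1+\frac{16\varepsilon^2}{1-4\varepsilon^2}\Big)^N-1\Big]=O\big((\log T)^{-1/2}\big).$$

By Pinsker's inequality, $\mathcal G$ still has probability at least $1/2$ for large $T$.

**The regret.** Condition on $(X,Y)\in\mathcal G$. The marks are then independent, with probabilities

$$\frac{\eta\Lambda_v}{1-\eta+\eta\Lambda_v}\in[\eta/2,\,2\eta].$$

With probability at least $3/4$, no heavy window is marked. This event is independent of the marks on the other windows, and those windows contain at least $T/2-40T^{2/11}\ell\ge T/4$ waits of the reference run. Hence

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac12\cdot\frac34\cdot\frac\eta2\cdot\frac T4\cdot\frac{\gamma\varepsilon}{H}=\Omega\Big(\frac{T^{7/11}}{\sqrt{\log T}}\Big).$$

On the other hand, $\mathbb E L\le2\eta K$. By Jensen's inequality,

$$\mathbb E\sqrt{(L+1)T}=O\big(T^{13/22}(\log T)^{1/4}\big).$$

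So for some fixed set of marks, the ratio of expected regret to $\sqrt{(L+1)T}$ is $\Omega(T^{1/22}(\log T)^{-3/4})$. ∎

### A.7 Proof of Lemma A.2

**Concentration.** Define

$$\xi_t=\gamma\big(V_t^*(s_{t+1})-[\mathbb P_tV_t^*](x_t)\big).$$

These are martingale differences bounded by $H$. By the Bellman equation of $M_t$,

$$y_t=Q_t^*(x_t)+\gamma(V_{j_t}^t-V_t^*)(s_{t+1})+\xi_t.\tag{4}$$

Fix $i\le j$, a level-$i$ block, a pair $x$, and $n\le T$. Let $t_1<t_2<\cdots$ be the steps of this block that update $U_{j,i}(x)$. Whether step $t$ is one of them is decided before $s_{t+1}$ is drawn. Treat the terms of updates that never occur as zero.

By the Azuma–Hoeffding inequality and Lemma A.1,

$$\Big|\sum_{k\le n}\alpha_n^k\xi_{t_k}\Big|\le b_n$$

except with probability $2e^{-\iota}$. There are at most $(m+1)^2SAT^2$ choices, so all these bounds hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

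Fix $J$. Let $Q^\circ$ and $V^\circ$ be the optimal value functions at its first step. On $J$, they are within $\omega$ of $Q_t^*$ and $V_t^*$.

Suppose $U_{j,i}(x)$ was last cleared within $J$ and has since been updated at $t_1,\dots,t_n\in J$, with $n\ge1$. It then equals $\sum_k\alpha_n^k(y_{t_k}+b_k)$. Lemma A.1 gives $b_n\le\sum_k\alpha_n^kb_k\le2b_n$. Together with (4), this yields

$$-2\omega\le U_{j,i}(x)-Q^\circ(x)-\gamma\sum_{k=1}^n\alpha_n^k(V_j^{t_k}-V^\circ)(s_{t_k+1})\le3b_n+2\omega.\tag{5}$$

**Level $\kappa$ is nearly optimistic.** We claim that $Q_\kappa^t\ge Q^\circ-2H\omega$ for all $t\in J$.

The table $Q_\kappa$ and all tables $U_{\kappa,i}$ are cleared at the first step of $J$, so the claim holds there. Suppose it holds up to step $t$. By the left side of (5), every entry of a table $U_{\kappa,i}$ updated at step $t$ is at least

$$Q^\circ(x_t)-2\gamma H\omega-2\omega=Q^\circ(x_t)-2H\omega.$$

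Line 5 of the algorithm therefore preserves the claim.

**The functions $\varphi_t$.** Define

$$W_t(s)=\max_j\{V_j^t(s)-p_j\},\qquad \varphi_t=W_t-V^\circ+z.$$

The claim gives $W_t\ge V^\circ-p_\kappa-2H\omega$. Also $-p_m\le W_t\le H-p_m$. By the definition of $z$, these inequalities imply $0\le\varphi_t\le2H$.

Between steps $t$ and $t+1$, one entry of one table $Q_j$ falls by $d_t$, and clearing can only raise entries. This proves (i).

For (ii), let $j=j_t$. The choice in line 2 gives $W_t(s_t)=Q_j^t(x_t)-p_j$. Since $\mathrm{gap}_t\le V^\circ(s_t)-Q^\circ(x_t)+2\omega$, we get

$$\mathrm{gap}_t+\varphi_t(s_t)\le(Q_j^t-Q^\circ)(x_t)+(z-p_j)+2\omega.\tag{6}$$

If $n=0$, then (2) follows from (6), because $Q_j^t-Q^\circ\le H$ and $\gamma(z-p_j)\le H$.

If $n\ge1$, take $i=\min\{j,\kappa\}$. The updates of $U_{j,i}(x_t)$ since it was last cleared occurred exactly at $t_1,\dots,t_n$. We have $Q_j^t\le U_{j,i}$ and

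$$V_j^{t_k}-V^\circ\le\varphi_{t_k}-(z-p_j).$$

So the right side of (5) gives

$$(Q_j^t-Q^\circ)(x_t)\le\gamma\sum_{k=1}^n\alpha_n^k\varphi_{t_k}(s_{t_k+1})-\gamma(z-p_j)+3b_n+2\omega.$$

Substituting this into (6) proves (2). ∎

### A.8 Proof of Lemma A.3

Condition on the learner's random seed, and extend the learner arbitrarily beyond step $T$. For an MDP $M$, let $e_t(M)\in[0,H]$ be the optimal value of $s_t$ in $M$ minus the value of continuing the learner in $M$ from its current history.

The Bellman equations give

$$e_t(M_t)=\mathrm{gap}_t+\gamma\,\mathbb E\big[e_{t+1}(M_t)\mid\text{history up to }s_t\big].$$

In particular, $\mathrm{gap}_t\le e_t(M_t)$. Summing over $t$,

$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^Te_t(M_t)-\gamma\,\mathbb E\sum_{t=1}^Te_{t+1}(M_t).$$

The two sums have the same terms, apart from at most $L+1$ terms in each. They therefore differ by at most $(L+1)H$, which proves the lemma. ∎
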